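\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Sharp response lengths for measuring the R\'enyi dimensions of the space of tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robinson, Dey and Kushner recover the token subspace of a language model, treated as a smooth autoregressive process, from $k$ measurements of its response to each token. They need $k$ to exceed twice the dimension of a manifold containing the subspace. We determine how small $k$ can be if the aim is to preserve the R\'enyi dimension $D_q$ of the token distribution, for $q\ge2$. Suppose that the token subspace has Assouad dimension at most an integer $d$, that the response fits in the context window, and that the measurement is nondegenerate. If $k\ge d+q-2$, almost every model preserves $D_q$. If $k<d+q-2$ and the latent space has dimension greater than $k$, there is such a distribution whose $D_q$ is lowered by \emph{every} smooth model and measurement. For $k\ge d$ we bound the loss of almost every model by an explicit formula. For $q\le2\sqrt d$ this bound is attained on manifolds, by almost every model in an open set.
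\end{abstract}

\section{Introduction}

A large language model (LLM) stores each token as a point of a latent space $X$. Following \cite{RDS,RDK}, we regard the vocabulary as a sample from a probability measure $\mu$, whose support $T\subset X$ is the \emph{token subspace}. Those papers study $T$ by counting the tokens within distance $\rho$ of a given token and finding the exponent with which this count scales. A few tokens show a much smaller exponent than the rest, which is taken as evidence that $T$ is not a manifold.

Robinson, Dey and Kushner \cite{RDK} do this without access to $X$. They prompt the model with one token at a time and record $\ell$ numbers about each of $m$ response tokens. Their theorem states that these $k=m\ell$ numbers generically embed a manifold $Z\supset T$ when $k>2\dim Z$ and the response fits in the context window. Their experiments then test whether the scaling exponents survive.

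This article asks how many measurements that test needs. The answer depends on how much weight is given to the rare tokens with small exponent. That weight is set by the order $q$ of the R\'enyi dimension $D_q$, which describes the $(q-1)$-st moment of the count. The case $q=2$ is the correlation dimension. We show that each further unit of $q$ costs exactly one more measurement.

\subsection{Contributions}

Suppose that $T$ has Assouad dimension at most an integer $d\le k$. No bounding manifold is needed. For nondegenerate measurements and responses that fit in the context window, Theorem \ref{thm:upper} shows that almost every smooth model lowers $D_q$ by at most
\begin{equation}\label{eq:loss}
\Delta(q)=\frac1{2(q-1)}\sum_{r\ge1}(q-c-2r)_+,\qquad c=k-d .
\end{equation}
In particular, nothing is lost when $k\ge d+q-2$.

Two constructions show how far this can be improved. If $k<d+q-2$ and $\dim X>k$, Theorem \ref{thm:every} gives a token subspace on which all smooth models and measurements fail. Theorem \ref{thm:manifold} shows that the loss $\Delta(q)$ occurs exactly on every compact $d$-manifold, for a range of $q$ that includes $1<q\le2\sqrt d$. It also gives the exact power law for the share of tokens whose dimension is underestimated.

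\subsection{Related work}

The embedding theorem of \cite{RDK} descends from \cite{Takens,SYC}. Dimension is known to need fewer measurements than an embedding. Sauer and Yorke \cite{SY} showed this for $D_2$ and for the local dimension at almost every point, and \cite{BGS} treats local dimensions under delay maps of general Lipschitz systems.

The closest work is that of Hunt and Kaloshin \cite{HK}. For $1<q\le2$, they prove that a typical linear or $C^1$ map into $\R^k$ changes $D_q$ to $\min\{k,D_q\}$. For $q>2$, they give measures whose $D_q$ no linear map into $\R^k$ preserves. Theorem \ref{thm:upper} continues their positive result past $q=2$, under a hypothesis on the support. Theorem \ref{thm:every} is an example in the spirit of theirs that meets the new threshold.

The results for $q>2$ that we know concern other settings. They treat rough Gaussian maps \cite{FX}, self-similar measures \cite{CS}, sets for which $T-T$ has Assouad dimension below $k$ \cite{Olson}, and the integrability of image densities when the source has dimension at least $k$ \cite{DOV,GHS}.

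Several ideas are borrowed. That high moments are decided by a competition among singularities is due to Berry \cite{Berry}. The exponent in Lemma \ref{lem:linear} appears in reduced rank regression \cite{AW}. Lemma \ref{lem:cubes} is a version of the broad--narrow decomposition \cite{BG}. The multiplicatively closed bodies in Proposition \ref{prop:count} are real analogues of the subrings counted in \cite{Brak}. The new steps are Propositions \ref{prop:quad} and \ref{prop:count}.

\section{Preliminaries}

Let $X$ be a Euclidean space and let $d$ be an integer with $1\le d\le\dim X$. As in \cite{RDK}, a \emph{model} is a smooth map $f:X^n\to X$, and a \emph{measurement} is a map $g:X\to\R^\ell$. Fix a prefix $x_1,\dots,x_{n-1}\in X$ and a response length $m\le n$. Throughout, $k=m\ell$ and $c=k-d$.

\begin{definition}
The \emph{contexts} and \emph{response tokens} of a query $z\in X$ are
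\[
w_j(z)=(x_{j+1},\dots,x_{n-1},z,y_1(z),\dots,y_j(z)),\qquad y_{j+1}=f\circ w_j,
\]
for $0\le j<m$. The \emph{response map} is $F_f=(g\circ y_1,\dots,g\circ y_m):X\to\R^k$. The \emph{recovered distribution} is the image measure $\nu_f=(F_f)_*\mu$.
\end{definition}

Thus $F_f$ is the map $\mathcal A_m(f,g)$ of \cite{RDK} with its prefix held fixed.

\begin{definition}
A measurement $g$ is \emph{admissible} if it is locally Lipschitz and agrees at each point with one of finitely many smooth maps $g_i:X\to\R^\ell$, where the set on which $dg_i$ is not onto lies in a countable union of submanifolds of codimension greater than $d$.
\end{definition}

Submersions are admissible. If $d+\ell\le\dim X$, so is a generic smooth $g$, by Thom transversality \cite{GG}.

Under the same inequality, the definition covers the measurement mainly used in \cite{RDK}, the $\ell$ largest entries of $\pi=\operatorname{softmax}(Wx)$, although it is not smooth. Assume that the rows $W_i$ affinely span $X$ and that any $\ell$ of them are affinely independent. We have $\nabla\log\pi_i=W_i-\overline W$, where $\overline W=\sum_j\pi_jW_j$. The map $x\mapsto\overline W$ is a local diffeomorphism, since its derivative is a positive definite covariance matrix. A choice of $\ell$ entries is critical only where $\overline W$ lies in the affine span of their rows, which happens in dimension at most $\ell-1$.

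\begin{definition}
For a compactly supported finite measure $\mu\ne0$ and $q>1$, the (lower) \emph{R\'enyi dimension} is
\[
D_q(\mu)=\liminf_{\rho\to0}\frac{\log I_q(\mu,\rho)}{(q-1)\log\rho},\qquad
I_q(\mu,\rho)=\int\mu(B(z,\rho))^{q-1}\,d\mu(z),
\]
where balls are closed. A compact set $T$ has \emph{Assouad dimension at most $d$} if for each $\eps>0$ there is $C_\eps$ such that, for all $s\ge\rho>0$, the part of $T$ in any ball of radius $s$ can be covered by $C_\eps(s/\rho)^{d+\eps}$ balls of radius $\rho$.
\end{definition}

Examples include all closed subsets of finite unions of compact submanifolds of dimension at most $d$.

We use some standard facts. Up to constant factors, $I_q(\mu,\rho)$ equals $\Sigma_q(\mu,\rho)=\sum_Q\mu(Q)^q$, summed over the cubes of a mesh of side $\rho$. The limit may be taken along $\rho=2^{-j}$. Lipschitz maps do not increase $D_q$, and $D_q\le k$ in $\R^k$. By H\"older's inequality $(q-1)D_q$ is concave in $q$, hence continuous.

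Give $C^\infty(X^n,X)$ its Fr\'echet topology. A property holds for \emph{almost every} model if it holds on a prevalent set \cite{HSY}. This is a Borel set for which there is a compactly supported probability measure such that, for every $f$, the set contains $f+\theta$ for almost all $\theta$. Prevalent sets are dense, and countable intersections of them are prevalent.

\section{Methods}

We analyze the following large-vocabulary form of the procedure in \cite{RDK}.
\begin{enumerate}
\item Prompt the model with each token $z$ and record $F_f(z)$.
\item Estimate the dimension at $z$ by $\hat d_\rho(z)=\log\nu_f(B(F_f(z),\rho))/\log\rho$.
\item Summarize these estimates by the dimensions $D_q(\nu_f)$.
\end{enumerate}

\begin{theorem}[proven in the Appendix]\label{thm:upper}
Let $g$ be admissible, $m\le n$ and $k\ge d$. Let $\mu$ be any probability measure on a compact set $T\subset X$ of Assouad dimension at most $d$. For almost every model $f$ and all $q>1$,
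\[
D_q(\mu)-\Delta(q)\le D_q(\nu_f)\le D_q(\mu).
\]
\end{theorem}

Let $H:[0,\infty)\to[0,\infty)$ interpolate linearly between the values $H(r/2)=r(r+c)/2$, for $r=0,1,2,\dots$.

\begin{corollary}\label{cor:tail}
If in addition $\mu(B(z,\rho))\le C\rho^\alpha$ for all $z$ and $\rho$, then for almost every $f$ and every $\lambda>0$,
\[
\mu\{z:\hat d_\rho(z)\le\alpha-\lambda\}\le\rho^{H(\lambda)-o(1)}\qquad(\rho\to0).
\]
\end{corollary}
\begin{proof}
Let $(r-1)/2\le\lambda\le r/2$ and take $q=c+2r$. Then $(q-1)\Delta(q)=r(r-1)/2$ and $D_q(\mu)\ge\alpha$. Markov's inequality gives the exponent $(c+2r-1)\lambda-r(r-1)/2$, which is $H(\lambda)$.
\end{proof}

The formulas have the following heuristic meaning on a manifold. The derivative of $F_f$ loses rank $r$ in codimension $r(r+c)$. A share $\rho^{r(r+c)/2}$ of the tokens lies within $\sqrt\rho$ of such a point. For these tokens, the preimage of a $\rho$-ball has length $\sqrt\rho$ in $r$ directions, so the estimate falls by $r/2$. Theorem \ref{thm:upper} says that no deeper singularity, and no irregularity of $T$, does more damage than this calculation predicts.

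\section{Results}

The first construction defeats all smooth models at once.

\begin{theorem}[proven in the Appendix]\label{thm:every}
Let $r$ be an integer with $1\le r\le d\le k$ and $\dim X\ge k+r$. There is a compact set $T\subset X$ of Assouad dimension $d$, consisting of one point and countably many disjoint flat $d$-discs, with the following property. Its normalized area measure $\mu$ has $D_q(\mu)=d$ for all $q>1$, while every $C^2$ map $F:X\to\R^k$ satisfies
\[
D_q(F_*\mu)\le d-\frac{r(q-1-c-r)}{(q-1)\bigl(2+r(r+c)/d\bigr)}.
\]
\end{theorem}

For fixed $c$ and $q>c+2$, and the best choice of $r$, this loss tends to $\Delta(q)$ as $d\to\infty$. The case $r=1$ settles the response length.

\begin{corollary}\label{cor:threshold}
Let $g$ be smooth and admissible, $m\le n$, $m\ell<\dim X$ and $q\ge2$. Consider probability measures on compact subsets of $X$ of Assouad dimension at most $d$. If
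\[
m\ell\ge d+q-2,
\]
then for each such measure almost every model preserves $D_q$. Otherwise there is such a measure for which no model does.
\end{corollary}
\begin{proof}
The inequality gives $k\ge d$ and $\Delta(q)=0$, so Theorem \ref{thm:upper} applies. If it fails and $k\ge d$, use Theorem \ref{thm:every} with $r=1$. If $k<d$, use area on a $d$-disc.
\end{proof}

The second construction shows that the loss is exact, even when the token subspace has no singularities.

\begin{theorem}[proven in the Appendix]\label{thm:manifold}
Let $g$ be admissible, $m\le n$ and $k\ge d$. Let $\mu$ be normalized volume on a compact $d$-dimensional submanifold $T\subset X$, and let $R$ be the largest integer with $R(R+c)\le d$. There is an open set $\mathcal U$ of models, which approximates every model uniformly, such that almost every $f\in\mathcal U$ satisfies
\begin{align*}
D_q(\nu_f)&=d-\Delta(q)&&\text{for }1<q\le c+2R+2,\\
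\mu\{z:\hat d_\rho(z)\le d-\lambda\}&=\rho^{H(\lambda)+o(1)}&&\text{for }0<\lambda<R/2.
\end{align*}
\end{theorem}

The first range contains $1<q\le2\sqrt d$, because $(c+2R+2)^2\ge4(R+1)(R+1+c)>4d$.

As an illustration, take the parameters used for {\tt Llemma-7B} in \cite{RDK}: $\dim X=n=4096$, $\ell=3$, and strata of dimension at most $14$. That paper takes a bounding manifold of dimension $28$, so its theorem asks for $m\ge19$. Its experiment uses $m=30$. We read the bound $14$ as a bound on Assouad dimension.
\begin{itemize}
\item With $m=5$, almost every model preserves $D_q$ for $1<q\le3$.
\item With $m=5$ and $T$ a $14$-manifold, the models of Theorem \ref{thm:manifold} report
\[
D_q=14-\frac{(q-3)_++(q-5)_++(q-7)_+}{2(q-1)}\qquad(1<q\le9).
\]
They assign dimension at most $13$ to a share $\rho^{3+o(1)}$ of the tokens.
\item With $m=30$, almost every model preserves $D_q$ for $1<q\le78$. There is a $14$-dimensional token subspace on which every smooth model and measurement fails for all $q>78$.
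\end{itemize}

\section{Discussion}

For moments of low order, the response length in \cite{RDK} can be cut considerably and the bounding manifold can be dropped. For moments of high order, the bounding manifold cannot be replaced by a bound on the dimension of $T$: in a large latent space, no response length depending only on $d$ works for all $q$. There is no conflict with \cite{RDK}, because a manifold containing the set in Theorem \ref{thm:every} must have dimension greater than $k$. Theorem \ref{thm:manifold} adds a caution. When $d\le k<2d$, prompting can itself produce tokens of low apparent dimension on a smooth manifold.

These results concern the smooth autoregressive model of \cite{RDK}, with exact measurements and small radii. They make no claim about a particular trained transformer or about sampling error. The threshold in Corollary \ref{cor:threshold} is exact for all $q\ge2$, but our upper and lower bounds on the size of the loss do not meet when $q>c+2R+2$. We also treat a fractional Assouad dimension only by rounding it up.

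\begin{thebibliography}{99}
\bibitem{RDS} M. Robinson, S. Dey and S. Sweet. The structure of the token space for large language models. arXiv:2410.08993.
\bibitem{RDK} M. Robinson, S. Dey and T. Kushner. Probing the topology of the space of tokens with structured prompts. arXiv:2503.15421.
\bibitem{Takens} F. Takens. Detecting strange attractors in turbulence. \emph{Lecture Notes in Math.} 898:366--381, 1981.
\bibitem{SYC} T. Sauer, J. Yorke and M. Casdagli. Embedology. \emph{J. Stat. Phys.} 65:579--616, 1991.
\bibitem{SY} T. Sauer and J. Yorke. Are the dimensions of a set and its image equal under typical smooth functions? \emph{Ergodic Theory Dynam. Systems} 17:941--956, 1997.
\bibitem{BGS} K. Bara\'nski, Y. Gutman and A. \'Spiewak. Predicting dynamical systems with too few time-delay measurements: error estimates. arXiv:2401.15712.
\bibitem{HK} B. Hunt and V. Kaloshin. How projections affect the dimension spectrum of fractal measures. \emph{Nonlinearity} 10:1031--1046, 1997.
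\bibitem{FX} K. Falconer and Y. Xiao. Generalized dimensions of images of measures under Gaussian processes. arXiv:1212.2383.
\bibitem{CS} E. Corso and P. Shmerkin. Dynamical self-similarity, $L^q$-dimensions and Furstenberg slicing in $\R^d$. arXiv:2409.04608.
\bibitem{Olson} E. Olson. Bouligand dimension and almost Lipschitz embeddings. \emph{Pacific J. Math.} 202:459--474, 2002.
\bibitem{DOV} D. Dabrowski, T. Orponen and M. Villa. Integrability of orthogonal projections, and applications to Furstenberg sets. \emph{Adv. Math.} 407, 2022.
\bibitem{GHS} I. Glazer, Y. Hendel and S. Sodin. Integrability of pushforward measures by analytic maps. arXiv:2202.12446.
\bibitem{Berry} M. Berry. Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. \emph{J. Phys. A} 10:2061--2081, 1977.
\bibitem{AW} M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. \emph{Neural Networks} 18:924--933, 2005.
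\bibitem{BG} J. Bourgain and L. Guth. Bounds on oscillatory integral operators based on multilinear estimates. \emph{Geom. Funct. Anal.} 21:1239--1295, 2011.
\bibitem{Brak} J. Brakenhoff. \emph{Counting problems for number rings}. PhD thesis, Leiden, 2009.
\bibitem{GG} M. Golubitsky and V. Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.
\bibitem{HSY} B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27:217--238, 1992.
\bibitem{Muir} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\end{thebibliography}

\section*{Appendix: moment bounds for autoregressive processes}

We first bound the sublevel sets of random linear and quadratic maps. We then transfer the bound to arbitrary token subspaces, and finally to response maps.

Write $|E|$ for Lebesgue measure and $\mathbb B$ for the unit ball. Polynomials carry the Euclidean norm of their coefficients. The radius $\rho$ is small and $\eps>0$ is arbitrary, so fixed multiples of $\eps$ in exponents are harmless. Constants in $\lesssim$ and $\asymp$ may depend on fixed data, such as dimensions, degrees, $p$, $\eps$ and a bound $b\ge1$. They never depend on the scales $\rho,s,\delta$.

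For $p\ge0$ put
\[
\Lambda(p)=\sum_{i\ge1}(p-c-2i+1)_+=\max_{r=0,1,2,\dots}r(p-c-r).
\]
Then $\Delta(p+1)=\Lambda(p)/2p$ for $p>0$, and $\Lambda$ is affine between consecutive integers. Since $c\ge0$, we have $4r(p/2-c-r)\le2r(p-c-2r)$. For integers $p$ this gives
\begin{equation}\label{eq:half}
\Lambda(\lfloor p/2\rfloor)+\Lambda(\lceil p/2\rceil)=2\Lambda(p/2)\le\Lambda(p)/2 .
\end{equation}

For a linear map $A$ with singular values $\tau_i$, let
\begin{equation}\label{eq:psi}
\psi_\delta(A)=|\{u\in\mathbb B:|Au|\le\delta\}|\asymp\prod_i\min\{1,\delta/\tau_i\}.
\end{equation}
Changing $\delta$ or the radius of the ball by a constant factor changes this volume by at most a constant factor. Under Lebesgue measure on $(r+c)\times r$ matrices, the singular values $\tau_1\le\dots\le\tau_r$ have density proportional to
\begin{equation}\label{eq:sv}
\prod_i\tau_i^c\prod_{i<j}(\tau_j^2-\tau_i^2)\le\prod_i\tau_i^{c+2i-2};
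\end{equation}
see \cite{Muir}. The two sides are comparable where $\tau_{i+1}\ge2\tau_i$ for all $i$.

\begin{lemma}\label{lem:linear}
Let $p\ge0$ and $0<\delta\le s$. Uniformly over all $(a+c)\times a$ matrices $A$,
\[
\int_{\|B\|\le b}\psi_\delta(A+sB)^p\,dB\lesssim\psi_s(A)^p\,(\delta/s)^{pa-\Lambda(p)-\eps}.
\]
\end{lemma}
\begin{proof}
By rescaling, assume $s=b=1$. In suitable orthonormal bases $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ is square with singular values greater than $2$, and $A_2$ is $(r+c)\times r$ with norm at most $2$. Thus $\psi_1(A)\asymp|\det A_1|^{-1}$.

Split $B$ into the corresponding blocks. The matrix $G=A_1+B_{11}$ has $\|G^{-1}\|\le1$ and $|\det G|\ge2^{-a}|\det A_1|$. The Schur complement
\[
S=A_2+B_{22}-B_{21}G^{-1}B_{12}
\]
has norm at most $4$. If $|(A+B)(u',u'')|\le\delta$, then $|Su''|\le2\delta$ and $|Gu'+B_{12}u''|\le\delta$. Hence
\[
\psi_\delta(A+B)\lesssim\psi_1(A)\,\delta^{a-r}\psi_\delta(S).
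\]
With the other blocks fixed, $B_{22}\mapsto S$ is a translation. By \eqref{eq:psi} and \eqref{eq:sv},
\[
\int_{\|S\|\le4}\psi_\delta(S)^p\,dS\lesssim\prod_{i=1}^r\int_0^4\min\{1,\delta/\tau\}^p\,\tau^{c+2i-2}\,d\tau
\lesssim\delta^{\sum_{i\le r}\min\{p,\,c+2i-1\}-\eps}.
\]
The last sum is at least $pr-\Lambda(p)$.
\end{proof}

\begin{lemma}\label{lem:cubes}
Let $L$ be an integer with $L^\eps>2\cdot4^a$, and let $E\subset[0,1)^a$ have positive measure. There is an $L$-adic cube $Q$, of side $s$, such that $|E\cap Q|\ge s^\eps|E|$ and one of the following holds.
\begin{enumerate}
\item[(i)] $\sqrt\rho/L<s\le\sqrt\rho$.
\item[(ii)] $s>\sqrt\rho$, and $Q$ has children $Q_0,Q_1,Q_2$ with $|E\cap Q_j|\ge|E\cap Q|/(2L^a)$, whose projections to some coordinate axis are pairwise at distance at least $s/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the unit cube. While the side exceeds $\sqrt\rho$, pass to a child holding a fraction at least $L^{-\eps}$ of the current part of $E$, if there is one. If the process does not end in case (i), every child of the last cube holds a smaller fraction. The children holding a fraction at least $1/(2L^a)$ together hold at least half. There are therefore more than $4^a$ of them, and along some axis they occupy at least five positions. Take children in the first, third and fifth of these.
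\end{proof}

The next estimate halves the exponent $\Lambda(p)$ of Lemma \ref{lem:linear}. The reason is that a suitable quadratic map acts on two separated hyperplanes as two partly independent linear maps.

\begin{proposition}\label{prop:quad}
Let $a,p\ge1$ be integers. Let $P$ range over the polynomial maps $\R^a\to\R^{a+c}$ of degree at most $2$ with $P(0)=0$. Then
\[
\int_{\|P\|\le b}\bigl|\{u:|u|\le\tfrac14,\ |P(u)|\le\rho\}\bigr|^p\,dP\lesssim\rho^{pa-\Lambda(p)/2-\eps}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: allowing a constant term.} Drop the condition $P(0)=0$ and put $E_P=\{u\in[0,1)^a:|P(u)|\le2\rho\}$. It suffices to prove, for every $b$, that
\begin{equation}\label{eq:free}
\int_{\|P\|\le b}|E_P|^{p+1}\,dP\lesssim\rho^{a+c}\rho^{pa-\Lambda(p)/2-\eps}.
\end{equation}
To see this, write one factor $|E_P|$ as an integral over $u_0$ and keep only $u_0\in[\frac13,\frac23]^a$. Substitute $P(u)=y+P_0(u-u_0)$ with $P_0(0)=0$, which preserves volume, and keep only $|y|\le\rho$. Then $E_P$ contains $u_0$ and a translate of the set in the Proposition for $P_0$. So the left side of \eqref{eq:free}, with a larger $b$, is $\gtrsim\rho^{a+c}$ times the integral we want.

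\emph{Step 2: decomposition.} Put $p_1=\lfloor p/2\rfloor$ and $p_2=\lceil p/2\rceil$. By Lemma \ref{lem:cubes}, $|E_P|^{p+1}$ is $\lesssim\rho^{-(p+1)\eps}$ times a sum of terms
\[
|E_P\cap Q_0|\,|E_P\cap Q_1|^{p_1}|E_P\cap Q_2|^{p_2}.
\]
The sum runs over all cubes $Q_0=Q_1=Q_2=Q$ of the size in (i), and all triples of children separated as in (ii). There are $O(\log(1/\rho))$ scales $s$, with $O(s^{-a})$ terms each. It is enough to show that each term has integral
\begin{equation}\label{eq:term}
\lesssim s^a\rho^{a+c}\rho^{pa-\Lambda(p)/2-2\eps}.
\end{equation}

\emph{Step 3: restricting the polynomials.} Expand a term as an integral over points $u_0,\dots,u_p$ of
\[
|\{P:\|P\|\le b,\ |P(u_i)|\le2\rho\text{ for all }i\}|.
\]
Slice this set by the translates of a linear subspace. Subtracting one element from a nonempty slice moves it into the subspace and at most doubles the bounds. Up to a constant, we may therefore integrate over the subspace alone, with doubled bounds.

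Write $v=u-u_0$. In case (i), use the subspace of maps $y+Av$. The condition at $u_0$ says $|y|\le4\rho$, and integrating over $y$ and $u_0$ gives the factor $s^a\rho^{a+c}$. What remains is $\lesssim s^{pa}\int\psi_{\rho/s}(A)^p\,dA$, over bounded $A$. Since $s\asymp\sqrt\rho$, Lemma \ref{lem:linear} centered at the zero matrix gives \eqref{eq:term}.

In case (ii), let $t(v)$ be the separating coordinate and use the subspace of maps $y+Av+t(v)Bv$. After the same factor $s^a\rho^{a+c}$, it remains to bound
\begin{equation}\label{eq:AB}
\iint\prod_{j=1,2}\bigl|\{v\in Q_j-u_0:|(A+t(v)B)v|\le8\rho\}\bigr|^{p_j}\,dA\,dB
\end{equation}
over bounded $A$ and $B$, uniformly in $u_0\in Q_0$.

\emph{Step 4: two hyperplanes.} Consider the slice $t(v)=t$ of one of the sets in \eqref{eq:AB}. Here $s/L\le|t|\le s$. The cone over this slice with vertex $0$ has volume $|t|/a$ times the area of the slice. It lies in $\{v:|v|\le\sqrt a\,s,\ |(A+tB)v|\le8\rho\}$. So the slice has area $\lesssim s^{a-1}\psi_{\rho/s}(A+tB)$. By Jensen's inequality in $t$, \eqref{eq:AB} is
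\begin{equation}\label{eq:slices}
\lesssim s^{pa}\sup_{t_1,t_2}\iint\psi_{\rho/s}(A+t_1B)^{p_1}\,\psi_{\rho/s}(A+t_2B)^{p_2}\,dA\,dB,
\end{equation}
where $|t_j|\le s$ and $|t_1-t_2|\ge s/L$.

The pair $(A_1,A_2)=(A+t_1B,A+t_2B)$ has density $\lesssim s^{-a(a+c)}$. It is supported where $\|A_1\|\le b'$ and $\|A_1-A_2\|\le b's$, for a constant $b'$. Compare it with the pair $(A+sB_1,A+sB_2)$, where $A,B_1,B_2$ range independently over the ball of radius $2b'$. On that support the second pair has density $\gtrsim s^{-a(a+c)}$, because every $A$ within $b's$ of $A_1$ contributes. We may thus replace the first pair by the second.

Since $\rho/s\le s$, Lemma \ref{lem:linear} applies to $B_1$ and to $B_2$. We then apply it to $A$ and use \eqref{eq:half}. This bounds \eqref{eq:slices} by a constant times
\begin{align*}
&s^{pa}\,(\rho/s^2)^{pa-\Lambda(p_1)-\Lambda(p_2)-2\eps}\int\psi_s(A)^p\,dA\\
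&\qquad\lesssim s^{pa}\,(\rho/s^2)^{pa-\Lambda(p)/2-2\eps}\,s^{pa-\Lambda(p)-\eps}
=s^{3\eps}\rho^{pa-\Lambda(p)/2-2\eps}.
\end{align*}
This proves \eqref{eq:term}.
\end{proof}

We now pass to arbitrary sets, by comparing $p$ points of the set with $p$ points of $\R^p$.

\begin{proposition}\label{prop:count}
Fix an integer $M\ge1$ and a real $p\ge0$. Let $\mathcal N\subset X$ be a finite subset of the ball $|u|\le b\rho^{1/M}$. Suppose that, for every $\eps$, each ball of radius $s\ge\rho$ contains at most $C_\eps(s/\rho)^{d+\eps}$ points of $\mathcal N$. Let $P$ range over the polynomial maps $X\to\R^k$ of degree at most $M$ with $P(0)=0$. Then
\[
\int_{\|P\|\le b}\#\{u\in\mathcal N:|P(u)|\le b\rho\}^p\,dP\lesssim\rho^{-\Lambda(p)/2-\eps}.
\]
The constant depends on $\mathcal N$ only through the numbers $C_\eps$.
\end{proposition}
\begin{proof}
The case $p=0$ is trivial, and $\Lambda$ is affine between integers. By H\"older's inequality we may assume that $p$ is a positive integer.

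\emph{Step 1: a convex body for each tuple.} For $U=(u_1,\dots,u_p)\in\mathcal N^p$, let $e_U$ send a scalar polynomial of degree at most $M$, without constant term, to its values at the $u_i$. Put
\[
K_U=e_U(\mathbb B)+\rho\mathbb B\subset\R^p.
\]
Its volume is comparable to $\prod_{i\le p}\max\{\tau_i,\rho\}$, where the $\tau_i$ are the singular values of $e_U$, padded with zeros. By \eqref{eq:psi},
\begin{equation}\label{eq:dual}
\psi_\rho(e_U)\asymp\rho^p/|K_U|.
\end{equation}
Expanding the power and treating the $k$ components separately, we find that our integral is $\lesssim\sum_U(\rho^p/|K_U|)^k$.

The body $K_U$ has diameter $O(\rho^{1/M})$. It is also nearly closed under coordinatewise multiplication:
\begin{equation}\label{eq:ring}
K_U\cdot K_U\subset CK_U.
\end{equation}
Indeed, in a product of two polynomials of norm at most $1$, the terms of degree greater than $M$ are $O(\rho)$ on $\mathcal N$.

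\emph{Step 2: counting tuples with similar bodies.} By John's theorem there is a $p\times p$ matrix $V_U$ with $V_U\mathbb B\subset K_U\subset\sqrt p\,V_U\mathbb B$. Let
\[
\Omega_U=\{V_UG:\|G-I\|\le\tfrac12\},\qquad J(V)=\rho^p/|\det V|.
\]
For $V\in\Omega_U$, each of $V\mathbb B$ and $K_U$ lies in a constant multiple of the other. Also $|\Omega_U|\asymp|\det V|^p=\rho^{p^2}J(V)^{-p}$.

We claim that a given $V$ lies in $\Omega_U$ for $\lesssim J(V)^{-d}\rho^{-p\eps}$ tuples $U$. Suppose it lies in at least one. Write $V\mathbb B=V'\mathbb B$, where $V'$ is lower triangular with positive diagonal entries $h_i$. Then $\prod h_i=|\det V|$ and $\rho\lesssim h_i\lesssim1$.

If $V\in\Omega_U$, each coordinate function of $X$, evaluated on $U$, gives a vector in $K_U\subset CV'\mathbb B$. By triangularity, two such tuples that agree in $u_1,\dots,u_{i-1}$ have their $i$-th points within $O(h_i)$ of each other. So there are $\lesssim(h_i/\rho)^{d+\eps}$ choices of $u_i$ once the earlier points are fixed. Multiplying over $i$ proves the claim.

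With $\Omega=\bigcup_U\Omega_U$, it follows that
\begin{align}
\sum_U(\rho^p/|K_U|)^k&\asymp\rho^{-p^2}\sum_U\int_{\Omega_U}J(V)^{k+p}\,dV\notag\\
&\lesssim\rho^{-p^2-p\eps}\int_\Omega J(V)^{p+c}\,dV.\label{eq:omega}
\end{align}

\emph{Step 3: comparison with quadratic maps.} For $V\in\Omega_U$, regard the rows $v_1,\dots,v_p$ of $V$ as points of $\R^p$. They have norm at most $1/4$ for small $\rho$. The coordinate functions evaluated at these points are the columns of $V$, which lie in $CK_U$. By \eqref{eq:ring}, every scalar quadratic polynomial on $\R^p$ of norm at most $1$, without constant term, has its vector of values in $C'K_U$.

Apply \eqref{eq:dual} to this new evaluation map, once for each of $p+c$ components. With $P:\R^p\to\R^{p+c}$ as in Proposition \ref{prop:quad}, we get
\[
J(V)^{p+c}\lesssim|\{P:\|P\|\le C,\ |P(v_i)|\le C\rho\text{ for all }i\}|.
\]
Integrate over $v_1,\dots,v_p$. Proposition \ref{prop:quad} with $a=p$ gives $\int_\Omega J^{p+c}\,dV\lesssim\rho^{p^2-\Lambda(p)/2-\eps}$. Inserting this in \eqref{eq:omega} finishes the proof.
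\end{proof}

The last lemma connects these estimates to the model. Fix $f$ and $M$, and let $\Theta$ be the space of polynomial maps $X^n\to X$ of degree at most $m(M+1)$. By Hermite interpolation, its elements realize arbitrary $M$-jets at any $m$ distinct points. A \emph{branch} of the response map is a smooth map $(g_{i_1}\circ y_1,\dots,g_{i_m}\circ y_m)$.

\begin{lemma}\label{lem:jets}
Consider the models $f+\theta$, for $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] If $w_0(z),\dots,w_{j-1}(z)$ are distinct at $\theta$, the map from $\theta$ to the $M$-jet of $(y_1,\dots,y_j)$ at $z$ is a submersion there. Moreover, every jet with the same value at $z$ is obtained by adding a polynomial that vanishes at these contexts.
\item[(b)] If $z$ is not a prefix token, its $m$ contexts are distinct.
\item[(c)] Under the hypotheses of Theorem \ref{thm:upper}, there is an open set $\Theta_0\subset\Theta$ of full measure on which, for every $z\in T$ and every branch, the map from $\theta$ to the $M$-jet of the branch at $z$ is a submersion.
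\end{enumerate}
\end{lemma}
\begin{proof}
(a) Add a polynomial $\theta'$ whose $M$-jet vanishes at $w_0(z),\dots,w_{i-2}(z)$. This leaves the jets of $y_1,\dots,y_{i-1}$ unchanged, and adds the jet of $\theta'\circ w_{i-1}$ to that of $y_i$. The added jet is arbitrary, because $z$ is one of the entries of $w_{i-1}(z)$; here we use $m\le n$. Taking $i=1,\dots,j$ in turn proves both statements.

(b) Suppose $w_i(z)=w_j(z)$ with $i<j$. Comparing the entries in positions $n-j$ and $n-i$ gives $z=x_{n-j+i}$ and $z=y_{j-i}(z)$.

(c) Let $z$ be a prefix token. On the open set where $y_1(z),\dots,y_{j-1}(z)$ differ from $z$, the proof of (b) shows that the first $j$ contexts are distinct. There $\theta\mapsto y_j(z)$ is a submersion, so $y_j(z)\ne z$ almost everywhere. By induction, there is an open set $\Theta_1$ of full measure on which every query has distinct contexts.

Let $\Gamma$ be a compact piece of a submanifold of $X$ of codimension greater than $d$, and restrict $\theta$ to a compact subset of $\Theta_1$. By (a), the $\theta$ for which $y_j(z)$ is within $O(\rho)$ of $\Gamma$ have measure $O(\rho^{d+1})$, uniformly in $z\in T$. The maps $y_j$ are uniformly Lipschitz on $T$, which is covered by $O(\rho^{-d-1/2})$ balls of radius $\rho$. Letting $\rho\to0$ shows that $y_j(T)$ misses $\Gamma$ for almost all $\theta$.

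Let $\Theta_0$ consist of the $\theta\in\Theta_1$ for which no $y_j(T)$ meets the critical set of any $g_i$. It is open and has full measure. Composition with a submersion induces a submersion on jets, so (a) gives the conclusion.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The upper bound holds because $F_f$ is Lipschitz on $T$.

For the lower bound, fix $q=p+1$, an integer $M$ and a model $f$. Let $\theta$ range over a compact subset of $\Theta_0$, and let $F$ be a branch for $f+\theta$. Write $P_{\theta,z}$ for the Taylor polynomial of degree $M$ of $u\mapsto F(z+u)-F(z)$. By Lemma \ref{lem:jets}(c) and compactness, the image of Lebesgue measure under $\theta\mapsto P_{\theta,z}$ has bounded support and bounded density, uniformly in $z\in T$.

Choose a point $z_Q\in Q\cap T$ in each $\rho$-mesh cube $Q$ that meets $T$. Put $\eta=\rho^{1/M}$, and divide these cubes into $O(\eta^{-d-1})$ groups of diameter $O(\eta)$. For a group $\mathcal G$ and a $\rho$-mesh cube $Y\subset\R^k$, let $\mathcal G_Y$ be the set of $Q\in\mathcal G$ for which $F(Q\cap T)$ meets $Y$. Two applications of H\"older's inequality give
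\[
(F_*\mu)(Y)^q\lesssim\eta^{-(d+1)p}\sum_{\mathcal G}(\#\mathcal G_Y)^p\sum_{Q\in\mathcal G_Y}\mu(Q)^q.
\]
If $Q,Q'\in\mathcal G_Y$, then $|F(z_{Q'})-F(z_Q)|\lesssim\rho$. The Taylor remainder is $O(\eta^{M+1})=O(\rho)$. So, for a suitable constant $b$,
\[
\#\mathcal G_Y\le N_Q(\theta):=\#\{Q':|z_{Q'}-z_Q|\le b\eta,\ |P_{\theta,z_Q}(z_{Q'}-z_Q)|\le b\rho\}.
\]
Each $Q$ belongs to $\mathcal G_Y$ for boundedly many $Y$. Therefore
\[
\Sigma_q(F_*\mu,\rho)\lesssim\eta^{-(d+1)p}\sum_Q\mu(Q)^qN_Q(\theta)^p.
\]

The Assouad hypothesis lets us apply Proposition \ref{prop:count} to each $N_Q$. Moreover, $\nu_{f+\theta}$ is at most the sum of the measures $F_*\mu$ over the finitely many branches. Hence
\[
\int\Sigma_q(\nu_{f+\theta},\rho)\,d\theta\lesssim\rho^{-(d+1)p/M-\Lambda(p)/2-\eps}\,\Sigma_q(\mu,\rho).
\]
Apply Markov's inequality and the Borel--Cantelli lemma along $\rho=2^{-j}$. Let $\eps\to0$, and exhaust $\Theta_0$ by compact sets. For almost all $\theta\in\Theta$ we obtain
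\[
D_q(\nu_{f+\theta})\ge D_q(\mu)-\Delta(q)-(d+1)/M.
\]
The models satisfying this inequality form a Borel set, because $I_q(\nu_f,\rho)$ is upper semicontinuous in $f$. Since $f$ was arbitrary, that set is prevalent. Intersect these sets over all $M$ and all rational $q>1$, and use continuity in $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
Work in $\R^{k+r}\subset X$, and put $e=r(r+c)$ and $p=q-1$.

\emph{A family of planes.} By choosing a largest minor and permuting coordinates, we can write any $r$-plane as
\[
\{(x,A'x,A''x):x\in\R^r\}\subset\R^r\times\R^{d-r}\times\R^{r+c},
\]
where the entries of $A'$ and $A''$ are bounded by $1$. Take the $d$-planes $\{(x,v,A_0x):x\in\R^r,\ v\in\R^{d-r}\}$, with $A_0$ in a $\delta$-net of the possible $A''$, together with their images under coordinate permutations. This family has $\asymp\delta^{-e}$ members. Every $r$-plane is within $O(\delta)$ of an $r$-plane contained in one of them.

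\emph{The set.} For each large $j$, put
\[
\delta=2^{-j^2},\qquad s=\delta^{1+e/d},\qquad\rho=s\delta.
\]
At each point of the grid $3s\mathbb Z^d$ in the cube $[2^{-j},\frac32\,2^{-j}]^d\subset\R^d\times\{0\}$, center a closed $d$-disc of radius $s$. Divide the grid into cubical blocks of $\asymp\delta^{-e}$ points. Orient the discs so that each complete block uses every plane of the family. A block has diameter $O(s\delta^{-e/d})=O(\delta)$. Let $T$ consist of the origin and the discs for all large $j$.

A ball of small radius $t$ centered on $T$ contains area $\asymp t^d$. Indeed, let its center be in generation $j$. For $t<s$ it meets one disc. For $s\le t\lesssim2^{-j}$ it meets $\asymp(t/s)^d$ discs. For larger $t$, or when the center is the origin, the generations that it meets contribute a geometric series. Thus $T$ has Assouad dimension $d$, and $D_q(\mu)=d$.

\emph{The loss.} Fix a complete block and a point in it. The kernel of $dF$ at that point contains an $r$-plane of $\R^{k+r}$. So some disc of the block has a tangent $r$-plane $\Pi$ such that $\|dF|_\Pi\|\lesssim\delta$ throughout the disc.

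Let $z$ lie in the concentric disc of half the radius. Take a box in the disc, centered at $z$, with $r$ sides of length $\kappa s$ along $\Pi$ and $d-r$ sides of length $\kappa\rho$. For a small constant $\kappa$, its image lies in $B(F(z),\rho)$. This ball therefore has $F_*\mu$-measure $\gtrsim\rho^d\delta^{-r}$. Over all blocks, these points $z$ have measure $\gtrsim2^{-jd}\delta^e$. Hence
\[
I_q(F_*\mu,\rho)\gtrsim2^{-jd}\rho^{pd}\delta^{e-pr}.
\]
Since $\delta=\rho^{1/(2+e/d)}$ and $2^{-jd}=\rho^{o(1)}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
If $R=0$, Theorem \ref{thm:upper} gives the result with $\mathcal U$ the set of all models. Assume $R\ge1$.

\emph{The open set.} The closed sets $\{g=g_i\}$ cover $X$, so $g$ is a smooth submersion on an open dense set $X_0$. Start with any $f$, and choose an interior point $z_0$ of $T$ that is not a prefix token. Its contexts are distinct by Lemma \ref{lem:jets}(b). Small bumps in $f$, placed successively at these contexts, move all $y_j(z_0)$ into $X_0$.

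By Lemma \ref{lem:jets}(a), we can now prescribe the first two derivatives of $F_f$ at $z_0$ by a perturbation that vanishes at the contexts. Multiplying it by a cutoff that equals $1$ near the contexts makes it uniformly small. In a chart $(v,x)\in\R^{d-R}\times\R^R$ of $T$ centered at $z_0$, give $F_f-F_f(z_0)$ the $2$-jet $(v,h(v,x))$, where
\[
h_i=\tfrac12x_i^2+\sum_{j\ne i}v_{ij}x_j\quad(i\le R),\qquad
h_i=\sum_jv_{ij}x_j\quad(R<i\le R+c).
\]
Here the $v_{ij}$ are distinct coordinates of $v$. There are enough of them, because $R(R+c)-R\le d-R$.

Let $S(z)$ be the Schur complement of the upper left $(d-R)\times(d-R)$ block of the derivative of $F_f|_T$. It is an $(R+c)\times R$ matrix, whose entries are $x_i$ and $v_{ij}$ to first order. So $S$ is a submersion at $z_0$ and vanishes there. For all nearby models, the same holds at a nearby point. Let $\mathcal U$ be the union of these neighborhoods.

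\emph{The underestimated tokens.} Let $f\in\mathcal U$ and $0\le\lambda\le R/2$. For $1\le i\le R$, put
\[
\beta_i=\min\{\tfrac12,(\lambda-\tfrac{i-1}2)_+\}.
\]
These numbers are nonincreasing, with $\sum\beta_i=\lambda$ and $\sum(c+2i-1)\beta_i=H(\lambda)$. For a small constant $\kappa$, consider the matrices whose singular values satisfy
\[
\tfrac12\kappa4^{i-R}\rho^{\beta_i}\le\tau_i\le\kappa4^{i-R}\rho^{\beta_i}.
\]
By \eqref{eq:sv} they have measure $\asymp\rho^{H(\lambda)}$. Since $S$ is a submersion, $S(z)$ is such a matrix on a set of $\mu$-measure $\gtrsim\rho^{H(\lambda)}$.

At such a $z$, let $(G\ \ G')$ be the first $d-R$ rows of the derivative. The vectors $u=(u',u'')$ with
\[
|u''|\le\kappa\sqrt\rho,\qquad|S(z)u''|\le\kappa\rho,\qquad|Gu'+G'u''|\le\kappa\rho
\]
fill a volume $\gtrsim\rho^{d-R}\prod_i\rho^{1-\beta_i}=\rho^{d-\lambda}$. They satisfy $|u|=O(\kappa\sqrt\rho)$ and $|dF_f(z)u|=O(\kappa\rho)$, with constants independent of $\kappa$. For small $\kappa$, Taylor's theorem gives $|F_f(z+u)-F_f(z)|\le\rho$. Thus
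\begin{equation}\label{eq:lower}
\nu_f(B(F_f(z),\rho))\gtrsim\rho^{d-\lambda}\quad\text{on a set of measure }\gtrsim\rho^{H(\lambda)}.
\end{equation}

Taking $\lambda=r/2$ and $p=q-1$ gives
\[
pD_q(\nu_f)\le pd-\tfrac12\max_{0\le r\le R}r(p-c-r).
\]
For $q\le c+2R+2$ this maximum is $\Lambda(p)$, and Theorem \ref{thm:upper} gives the reverse inequality for almost every $f$. For the second assertion, apply \eqref{eq:lower} with values decreasing to $\lambda$ and use the continuity of $H$. Corollary \ref{cor:tail} with $\alpha=d$ gives the matching upper bound.
\end{proof}

\end{document}
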